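\documentclass[pra,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb}
\usepackage{theorem}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\def\hil{\mathcal{H}}
\def\kil{\mathcal{K}}
\def\lin{\mathcal{L}}
\def\map{\mathcal{F}}
\def\bN{\mathbb{N}}

\newenvironment{proof}[1][Proof:]{\begin{trivlist}
\item[\hskip \labelsep {\it #1}]}{\hfill$\Box$\end{trivlist}}

\begin{document}

\title{Tilted states and an elementary proof of the\\
strong converse exponent of quantum hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Mosonyi and Ogawa that expresses the strong converse
exponent of testing $\rho^{\otimes n}$ against $\sigma^{\otimes n}$ through the sandwiched
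R\'enyi relative entropies of order $\alpha>1$. As in the original, $\rho$ and $\sigma$ are
finite-dimensional states with $\supp\rho\subseteq\supp\sigma$, and the rate $r\ge0$ is
arbitrary. We take the elementary test of Stein's lemma for a tilted state against $\sigma$, and
bound its success probability under $\rho^{\otimes n}$ by one application of the
Cauchy--Schwarz inequality. The only asymptotic tool is the weak law of large numbers. No
pinching, large deviation theorem, or convexity, differentiability or monotonicity property of
the R\'enyi relative entropies is needed. The representation of these quantities as cutoff rates
follows from the same estimate.
\end{abstract}

\maketitle

\section{Introduction}

In testing between two probability distributions, the relative entropy is the largest rate at
which the type II error can decay while the type I error tends to zero. At larger rates the
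probability of correctly accepting the null hypothesis decays exponentially. Han and Kobayashi
\cite{HK} found the best exponent of this decay, and Csisz\'ar \cite{Csiszar} related it to the
R\'enyi relative entropies by means of cutoff rates.

For states $\rho,\sigma$ on a finite-dimensional Hilbert space with
$\supp\rho\subseteq\supp\sigma$, the threshold is
$D(\rho\|\sigma):=\Tr\rho(\log\rho-\log\sigma)$ \cite{HP,ON}. The exponent is governed by the
sandwiched R\'enyi relative entropies \cite{MDSFT,WWY},
\begin{equation}\label{sandwiched}
D_\alpha^*(\rho\|\sigma):=\frac{1}{\alpha-1}\log\Tr
\left(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\right)^{\alpha},
\qquad\alpha>1.
\end{equation}
Namely, Mosonyi and Ogawa \cite[Theorem IV.10]{MO} proved that for every type II rate $r\ge0$,
the strong converse exponent $B_e^*(r)$ equals
\begin{equation}\label{Hr}
H_r^*(\rho\|\sigma):=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[r-D_\alpha^*(\rho\|\sigma)\right].
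\end{equation}

The inequality $B_e^*(r)\ge H_r^*(\rho\|\sigma)$ is the easy half, and Cheng and Gao \cite{CG}
have traced it back to H\"older's inequality. The work lies in finding tests that attain the
bound, and the proofs known to us do this by first making the states commute. The proof in
\cite{MO}, which builds on ideas of Hayashi \cite{Hayashi}, shows that $D_\alpha^*$ is
asymptotically attained by pinching. It then applies Cram\'er's theorem to pinched blocks, lets
the block length grow, and converts the resulting Neyman--Pearson exponents into \eqref{Hr} by
convex analysis. The proofs in \cite{HT,MO2} replace the blocks by the G\"artner--Ellis theorem,
which calls for differentiability in $\alpha$. A third method, used for related problems in
\cite{MO3,LY,CHT}, begins with a change of measure. This leads to an exponent of log-Euclidean
type, and pinching on blocks is again needed to reach the sandwiched one.

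In this paper we show that the reduction to commuting states can be skipped. For $u\in[0,1)$
there are a state $\omega_u$ and a number $f(u)$ such that
\begin{equation*}
\rho=e^{f(u)}\,\sigma^{u/2}\omega_u^{1-u}\sigma^{u/2}.
\end{equation*}
We use the test $QPQ$, where $P$ and $Q$ are the spectral projections of $\omega_u^{\otimes n}$
and $\sigma^{\otimes n}$ that are typical under $\omega_u^{\otimes n}$. Its type II exponent is
essentially at least $D(\omega_u\|\sigma)$. The displayed identity and the Cauchy--Schwarz
inequality bound its success probability under $\rho^{\otimes n}$ (Lemma \ref{lem:lower}), and
the intermediate value theorem selects $u$. This proves the result of \cite{MO} under its
original assumptions (Theorem \ref{thm:main}), together with the cutoff rate representation
(Theorem \ref{thm:cutoff}).

Both the states and the projections are familiar. The state $\omega_u$ is the sandwiched state
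of Bao, Moosa and Shehzad \cite{BMS}, and such tilted states have been used for strong converse
bounds by Cheng and Tomamichel \cite{CT}. Closest to our approach, Kibe and Roy \cite{KR} showed
that an interior optimizer in \eqref{Hr} is characterized by $D(\omega_u\|\sigma)=r$; they take
the operational theorem as given. The two typical projections come from the proof of Stein's
lemma by Bjelakovi\'c and Siegmund-Schultze \cite{BS}. The step that we have not found in the
literature is the lower bound \eqref{lower-rho}, which joins these ingredients.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\rho$ and $\sigma$ are density operators on a finite-dimensional Hilbert space
$\hil$, with $\supp\rho\subseteq\supp\sigma$. We write $\rho_n:=\rho^{\otimes n}$,
$\sigma_n:=\sigma^{\otimes n}$ and $t_+:=\max\{t,0\}$, and we set $\log0:=-\infty$. A \emph{test}
is an operator $T$ with $0\le T\le I$. The projection onto the eigenvectors of $A$ with
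eigenvalues in $[a,b]$ is denoted by $\{a\le A\le b\}$.

Negative powers in \eqref{sandwiched} are taken on the support. Compressing a test to
$(\supp\sigma)^{\otimes n}$ changes neither $\Tr\rho_nT$ nor $\Tr\sigma_nT$. Hence we may replace
$\hil$ by $\supp\sigma$, and assume in the proofs that $\sigma$ is invertible.

Besides the weak law of large numbers, we use three textbook inequalities. The first two are
H\"older's inequality and the Cauchy--Schwarz inequality for the trace (see, e.g.,
\cite[Chapter IV]{Bhatia}),
\begin{equation*}
\Tr A^{1-u}B\le(\Tr A)^{1-u}\big(\Tr B^{1/u}\big)^{u},\qquad\qquad
|\Tr Y^*X|^2\le(\Tr XX^*)(\Tr YY^*),
\end{equation*}
valid for $A,B\ge0$, $u\in(0,1)$, and arbitrary $X,Y$. The third is Klein's inequality, which
says that $D(\omega\|\sigma)\ge0$ for any two states.

\section{Properties of the tilted states}\label{sec:tilted}

For $u\in[0,1)$, put $\alpha:=1/(1-u)$ and $A_u:=\sigma^{-u/2}\rho\,\sigma^{-u/2}$, and define
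\begin{equation}\label{tilted}
\omega_u:=\frac{A_u^\alpha}{\Tr A_u^\alpha},\qquad
f(u):=\frac1\alpha\log\Tr A_u^\alpha,\qquad
R(u):=D(\omega_u\|\sigma).
\end{equation}
As $\sigma$ is invertible and $A_u\ne0$, all three are continuous in $u\in[0,1)$. We have
$f(0)=0$, and $f(u)=uD_\alpha^*(\rho\|\sigma)$ for $u>0$, so that
\begin{equation}\label{Hr-u}
H_r^*(\rho\|\sigma)=\sup_{0<u<1}\{ur-f(u)\}=\sup_{0\le u<1}\{ur-f(u)\}\ge0.
\end{equation}
By definition, $A_u=e^{f(u)}\omega_u^{1-u}$. Multiplying by $\sigma^{u/2}$ on both sides and
taking tensor powers, we obtain
\begin{equation}\label{factor}
\rho_n=e^{nf(u)}\,\sigma_n^{u/2}\big(\omega_u^{\otimes n}\big)^{1-u}\sigma_n^{u/2}.
\end{equation}
Both halves of the theorem come from this identity. We begin with the known one.

\begin{lemma}[upper bound]\label{lem:upper}
For every $u\in(0,1)$, $n\in\bN$, and test $T$ on $\hil^{\otimes n}$,
\begin{equation}\label{upper}
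\Tr\rho_nT\le e^{nf(u)}(\Tr\sigma_nT)^u.
\end{equation}
\end{lemma}
\begin{proof}
Let $B:=\sigma_n^{u/2}T^{1/2}$. The operators $BB^*$ and $B^*B$ have the same eigenvalues, so
\eqref{factor} and H\"older's inequality give
\begin{equation*}
e^{-nf(u)}\Tr\rho_nT=\Tr\big(\omega_u^{\otimes n}\big)^{1-u}BB^*\le\big(\Tr(B^*B)^{1/u}\big)^u.
\end{equation*}
Let $\{e_i\}$ be an orthonormal eigenbasis of $B^*B=T^{1/2}\sigma_n^uT^{1/2}$, and let
$v_i:=T^{1/2}e_i$, so that $\|v_i\|\le1$. By the scalar H\"older inequality in an eigenbasis of
$\sigma_n$, the $i$th eigenvalue of $B^*B$ satisfies
\begin{equation*}
\langle v_i,\sigma_n^uv_i\rangle\le\|v_i\|^{2(1-u)}\langle v_i,\sigma_nv_i\rangle^u
\le\langle v_i,\sigma_nv_i\rangle^u.
\end{equation*}
Therefore $\Tr(B^*B)^{1/u}\le\sum_i\langle v_i,\sigma_nv_i\rangle=\Tr\sigma_nT$.
\end{proof}

\begin{remark}
The bound \eqref{upper} appears in the proof of \cite[Lemma IV.7]{MO}, where it is deduced from
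monotonicity under measurements. The use of H\"older's inequality follows \cite{FL,CG}, and the
last step is a standard Jensen-type estimate.
\end{remark}

\section{The Strong Converse Exponent}

\subsection{The hypothesis testing problem}

A test $T_n$ on $\hil^{\otimes n}$ accepts the null hypothesis $\rho_n$ correctly with
probability $\Tr\rho_nT_n$, and its type II error is $\Tr\sigma_nT_n$. For $r\ge0$, the strong
converse exponent is defined in \cite{MO} as
\begin{equation}\label{Be}
B_e^*(r):=\inf\left\{-\liminf_{n\to\infty}\frac1n\log\Tr\rho_nT_n\;\Big|\;
\limsup_{n\to\infty}\frac1n\log\Tr\sigma_nT_n\le-r\right\},
\end{equation}
with the infimum running over sequences of tests. We also consider the best success probability
when the constraint is imposed for each $n$,
\begin{equation}\label{pn}
p_n(r):=\max\left\{\Tr\rho_nT\;\big|\;0\le T\le I,\ \Tr\sigma_nT\le e^{-nr}\right\}.
\end{equation}

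\subsection{Exponents for the tilted tests}

The next lemma is the core of the paper.

\begin{lemma}[lower bound]\label{lem:lower}
For every $u\in[0,1)$ and $\delta>0$, there are tests $T_n$ on $\hil^{\otimes n}$ and numbers
$c_n\to1$ such that for all $n\in\bN$,
\begin{align}
\Tr\sigma_nT_n&\le e^{-n(R(u)-2\delta)},\label{lower-sigma}\\
\Tr\rho_nT_n&\ge c_n^2\,e^{nf(u)}\,e^{-nu(R(u)+2\delta)}.\label{lower-rho}
\end{align}
\end{lemma}
\begin{proof}
Write $\omega:=\omega_u$ and $\omega_n:=\omega^{\otimes n}$. Let $x:=\Tr\omega\log\omega$ and
$y:=\Tr\omega\log\sigma$, so that $R(u)=x-y$. Define
\begin{equation*}
P_n:=\big\{e^{n(x-\delta)}\le\omega_n\le e^{n(x+\delta)}\big\},\qquad
Q_n:=\big\{e^{n(y-\delta)}\le\sigma_n\le e^{n(y+\delta)}\big\},\qquad
T_n:=Q_nP_nQ_n,
\end{equation*}
and $c_n:=\Tr\omega_nP_nQ_n$. Note that $T_n$ is a test, and that $0\le c_n\le1$ because
$\omega_nP_n\ge0$.

If each copy of $\omega$ is measured in an eigenbasis of $\omega$, the logarithms of the observed
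eigenvalues are i.i.d.\ with mean $x$. If it is measured in an eigenbasis of $\sigma$, the
logarithms of the observed eigenvalues of $\sigma$ are i.i.d.\ with mean $y$. Thus the weak law
of large numbers gives $\Tr\omega_nP_n\to1$ and $\Tr\omega_nQ_n\to1$. Since
$\omega_n(I-P_n)\ge0$,
\begin{equation*}
c_n=\Tr\omega_nQ_n-\Tr\omega_n(I-P_n)Q_n\ge\Tr\omega_nQ_n-\Tr\omega_n(I-P_n)\longrightarrow1.
\end{equation*}
From $Q_n\sigma_nQ_n\le e^{n(y+\delta)}I$ and $P_n\le e^{-n(x-\delta)}\omega_n$ we get
\begin{equation*}
\Tr\sigma_nT_n\le e^{n(y+\delta)}\Tr P_n\le e^{n(y-x+2\delta)},
\end{equation*}
which is \eqref{lower-sigma}.

To prove \eqref{lower-rho}, let
\begin{equation*}
X:=\omega_n^{(1-u)/2}\sigma_n^{u/2}Q_nP_n,\qquad\qquad Y:=\omega_n^{(1+u)/2}P_n.
\end{equation*}
Then
\begin{align*}
\Tr XX^*&=\Tr\omega_n^{1-u}\sigma_n^{u/2}T_n\sigma_n^{u/2}=e^{-nf(u)}\Tr\rho_nT_n,\\
\Tr YY^*&=\Tr\omega_n^{1+u}P_n\le e^{nu(x+\delta)},\\
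\Tr Y^*X&=\Tr(\omega_nP_n)\big(\sigma_n^{u/2}Q_n\big)\ge e^{nu(y-\delta)/2}\,c_n.
\end{align*}
The first line is \eqref{factor}. The second uses
$\omega_n^{1+u}P_n\le e^{nu(x+\delta)}\omega_n$, and the third uses $\omega_nP_n\ge0$ and
$\sigma_n^{u/2}Q_n\ge e^{nu(y-\delta)/2}Q_n$. The Cauchy--Schwarz inequality now gives
\begin{equation*}
e^{nu(y-\delta)}c_n^2\le e^{nu(x+\delta)}\,e^{-nf(u)}\Tr\rho_nT_n,
\end{equation*}
and this is \eqref{lower-rho}.
\end{proof}

\begin{remark}
If $\rho$ and $\sigma$ commute, then $uR(u)-f(u)=D(\omega_u\|\rho)$, and Lemma \ref{lem:lower} is
the classical exponential change of measure. The quantum change of measure in \cite{MO3,LY} keeps
the cost $D(\omega\|\rho)$ also for non-commuting states, which is why the log-Euclidean
divergence appears there. Here the cost is read off from \eqref{factor} instead. This is possible
because the test is built from spectral projections of the two operators in that factorization.
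\end{remark}

\subsection{The value of the exponent}

\begin{theorem}[Mosonyi--Ogawa]\label{thm:main}
Let $\rho,\sigma$ be states on a finite-dimensional Hilbert space with
$\supp\rho\subseteq\supp\sigma$. For every $r\ge0$,
\begin{equation*}
B_e^*(r)=\lim_{n\to\infty}-\frac1n\log p_n(r)=H_r^*(\rho\|\sigma).
\end{equation*}
\end{theorem}
\begin{proof}
Write $H:=H_r^*(\rho\|\sigma)$ and $E(r):=\limsup_n-\frac1n\log p_n(r)$. By Lemma
\ref{lem:upper} and \eqref{Hr-u}, every sequence of tests admissible in \eqref{Be} satisfies
$\liminf_n-\frac1n\log\Tr\rho_nT_n\ge H$. The maximizers in \eqref{pn} form such a sequence.
Hence
\begin{equation*}
H\le B_e^*(r)\le E(r)\qquad\text{and}\qquad H\le\liminf_{n\to\infty}-\frac1n\log p_n(r)\le E(r),
\end{equation*}
and it remains to show that $E(r)\le H$.

Multiply the test $T_n$ of Lemma \ref{lem:lower} by $e^{-n(r-R(u)+2\delta)_+}\le1$. By
\eqref{lower-sigma}, the result is a test with type II error at most $e^{-nr}$. Using
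\eqref{lower-rho}, and letting $n\to\infty$ and then $\delta\searrow0$, we find
\begin{equation}\label{key}
E(r)\le uR(u)-f(u)+\big(r-R(u)\big)_+,\qquad u\in[0,1).
\end{equation}
As $R$ is continuous, one of the following cases occurs.
\begin{enumerate}
\item[(i)] $r\le R(0)$. Then \eqref{key} with $u=0$ gives $E(r)\le0\le H$.
\item[(ii)] $r=R(u)$ for some $u\in(0,1)$. Then \eqref{key} gives $E(r)\le ur-f(u)\le H$.
\item[(iii)] $r>R(u)$ for all $u\in[0,1)$. Then \eqref{key} and $R(u)\ge0$ give
\begin{equation*}
E(r)\le ur-f(u)+(1-u)\big(r-R(u)\big)\le H+(1-u)r,
\end{equation*}
and we let $u\nearrow1$.
\end{enumerate}
\end{proof}

\begin{remark}
Scaling a test down in order to reach large rates is a device of Nagaoka and Hayashi \cite{NH},
also used in \cite{MO}. The choice $R(u)=r$ is explained by the identity $f'=R$ \cite{BMS,KR},
but the proof does not use that identity, nor even that $R$ is monotone.
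\end{remark}

\subsection{Cutoff rates}

For $\kappa\in(0,1)$, the generalized cutoff rate $C_\kappa(\rho\|\sigma)$ \cite{Csiszar,MO} is
the least $r_0$ with
\begin{equation}\label{cutoff}
\limsup_{n\to\infty}\frac1n\log p_n(r)\le-\kappa(r-r_0)\qquad\text{for all }r>0.
\end{equation}
The representation obtained in \cite[Section IV\,D]{MO} follows from the same two estimates.

\begin{theorem}\label{thm:cutoff}
Let $\rho,\sigma$ be as in Theorem \ref{thm:main}. For every $\kappa\in(0,1)$,
\begin{equation*}
C_\kappa(\rho\|\sigma)=D^*_{\frac{1}{1-\kappa}}(\rho\|\sigma).
\end{equation*}
\end{theorem}
\begin{proof}
The right-hand side is $f(\kappa)/\kappa$, and this value of $r_0$ satisfies \eqref{cutoff} by
Lemma \ref{lem:upper}. Conversely, let $r_0$ satisfy \eqref{cutoff}. For $r>R(\kappa)\ge0$,
inequality \eqref{key} gives
\begin{equation*}
\kappa(r-r_0)\le E(r)\le\kappa R(\kappa)-f(\kappa)+r-R(\kappa).
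\end{equation*}
Letting $r\searrow R(\kappa)$, we obtain $\kappa r_0\ge f(\kappa)$.
\end{proof}

As observed in \cite{MO}, this representation implies monotonicity. Here $\lin(\hil)$ denotes the
linear operators on $\hil$.

\begin{corollary}[monotonicity]\label{cor:mon}
Let $\rho,\sigma$ be as in Theorem \ref{thm:main}, let $\kil$ be finite-dimensional, and let
$\map:\lin(\hil)\to\lin(\kil)$ be a trace-preserving linear map all of whose tensor powers are
positive. Then $D_\alpha^*(\map(\rho)\|\map(\sigma))\le D_\alpha^*(\rho\|\sigma)$ for every
$\alpha>1$.
\end{corollary}
\begin{proof}
We have $\rho\le c\sigma$ for some $c>0$, and hence $\supp\map(\rho)\subseteq\supp\map(\sigma)$.
The adjoint of $\map^{\otimes n}$ is positive and unital, so it maps tests to tests. Thus
$p_n(r)$ cannot increase when $\map$ is applied to both states, and neither can $C_\kappa$. Now
apply Theorem \ref{thm:cutoff}.
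\end{proof}

\begin{remark}
The corollary is known, and it holds even for all positive trace-preserving maps \cite{MHR}. We
include it because Mosonyi and Ogawa ask in \cite[Appendix A]{MO} whether Theorems \ref{thm:main}
and \ref{thm:cutoff} can be proved without the monotonicity and attainability properties of
$D_\alpha^*$, so that monotonicity becomes a purely operational consequence. The proof above
invokes neither property, since the one inequality usually drawn from monotonicity,
\eqref{upper}, was verified directly.
\end{remark}

\section{Conclusion}

For finite-dimensional states with $\supp\rho\subseteq\supp\sigma$, we have derived the strong
converse exponent at every rate $r\ge0$, and the cutoff rates for $\kappa\in(0,1)$, from the
factorization \eqref{factor}. H\"older's inequality applied to it bounds every test. The
Cauchy--Schwarz inequality applied to it shows that the Stein tests of the tilted states, scaled
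down for large $r$, approach this bound. The non-commutativity of the states is absorbed by a
single fact: the two projections $P_n$ and $Q_n$ are typical for the same state, so that
$\Tr\omega_u^{\otimes n}P_nQ_n\to1$.

The argument bypasses the exponents of the Neyman--Pearson tests, which are computed in \cite{MO}
as an intermediate step and are not rederived here. For extensions of the theorem beyond finite
dimensions, which we have not considered, see \cite{Mosonyi,HM,JL}.

\end{document}
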